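\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\ent{\mathbf{H}}
\newcommand\T{\mathsf{T}}
\newcommand\R{\mathsf{R}}
\newcommand\bx{\boldsymbol{x}}
\newcommand\by{\boldsymbol{y}}
\newcommand\bz{\boldsymbol{z}}
\newcommand\bv{\boldsymbol{v}}
\newcommand\bw{\boldsymbol{w}}
\newcommand\beps{\boldsymbol{\varepsilon}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cH{\mathcal{H}}
\newcommand\cN{\mathcal{N}}
\newcommand\cR{\mathcal{R}}
\newcommand\cT{\mathcal{T}}
\newcommand\row[2]{\big[\,{#1}\;\;{#2}\,\big]}
\DeclareMathOperator\trace{trace}
\DeclareMathOperator\cov{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

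\begin{document}

\title{A Direct Proof of the Granger Causality Rate Formula\\ for Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BWSS} expressed the Granger causality (GC) rate of a vector Ornstein-Uhlenbeck (VOU) process, stable or not, through the stabilising solution of an algebraic Riccati equation, and showed it to be twice the transfer entropy rate. Their derivation passes to discrete time and back, and draws on several earlier theorems. We give a short, self-contained proof in continuous time. Its centre is one block-matrix identity, which describes the equal-time covariance between the process and the error in an estimate of the source variable. The identity shows that the estimate is optimal and, after one multiplication, that it is stable. Existence and uniqueness of the stabilising solution are proved along the way, and no theorem on filtering or Riccati equations is assumed. The argument also gives the GC exactly at every time and prediction horizon, which makes precise the sense in which the formula holds for unstable processes.
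\end{abstract}

\section{Introduction}\label{sec:intro}

Granger causality (GC) measures how far the history of a source variable improves prediction of a target \citep{Granger,Geweke}. Transfer entropy \citep[TE;][]{Schreiber} asks the same question of conditional entropies, and for Gaussian variables the two differ by a factor of two \citep{BBS}. In continuous time both vanish with the prediction horizon, so one studies their \emph{rates} \citep{BS17}. Vector Ornstein-Uhlenbeck (VOU) processes are the basic case, since they arise on linearising a Langevin system about a point \citep{Wahl}. Such linearisations are often unstable.

\citet[Theorem~1]{BWSS} obtain the GC rate of a possibly unstable VOU process from a continuous-time algebraic Riccati equation (CARE). They start from an expression for the rate in terms of moving-average kernels \citep{BS17}, which they extend to unstable processes. To find the kernel of the process with the source omitted, they sample in time, apply the state-space method of \citet{BS15}, and reduce the resulting discrete Riccati equation by a result of \citet{GB}. They then let the sampling interval tend to zero, both in the Riccati solution and in the moving-average coefficients. Solvability of the CARE is quoted from control theory \citep{AL}.

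The closest earlier work in continuous time is that of \citet{Newton}, who expresses a pathwise TE for Gaussian diffusions through Riccati differential equations; his Proposition~3.1 contains a finite-time counterpart of the trace formula below. (See also \citet{CRST} for the stationary bivariate case.) Newton's argument invokes the Kalman-Bucy theorem for correlated noise \citep[Theorem~10.3]{LS}, a second filter on an enlarged state, and a mutual information formula of the type due to \citet{Duncan}. One may dispense with the last two when predicting a single future value. Even then, reaching the CARE this way requires both the Kalman-Bucy theorem and the convergence theory of Riccati equations \citep{Wonham,BDM}, and these carry nearly all the difficulty.

Here we need neither. Because the observed variables are themselves coordinates of the Markov process, optimality of an estimate of the source may be read off from one matrix, the covariance of its error with the \emph{present} state. That matrix obeys a linear differential equation, whose solution we can write down. Several ingredients are classical. The estimates are reduced-order observers \citep{Luenberger}, and the optimal one is the filter of \citet{KB}, who also start from orthogonality. Our covariance calculation is a relative of the textbook check that the filter's error is uncorrelated with its current estimate \citep{KS}. Monotone limits and comparison with a constant gain go back to \citet{Kalman} and \citet{Wonham}. What we add is an arrangement in which one identity, \eqref{eq:key} below, does all the algebra.

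This article thus provides: (i) a proof of the whole theorem, solvability of the CARE included, from Gaussian conditioning, It\^o's product rule and elementary differential equations, and (ii) as a by-product, an exact expression for the GC at finite times and horizons.

\section{The Granger causality rate and the Riccati equation}\label{sec:rate}

Consider the VOU process
\begin{equation}
	d\by(t) = A\by(t)\,dt + d\bw(t)\,, \qquad d\bw(t) \sim \cN(0,\Sigma\,dt)\,, \label{eq:vou}
\end{equation}
with $A$ any real square matrix and $\Sigma$ positive-definite. Time runs either from $0$ or from $-\infty$. The history up to time $0$ is zero-mean Gaussian and independent of the later increments of the Wiener process $\bw$. This covers both settings of \citet{BWSS}: the stationary process with infinite past, when $A$ is Hurwitz-stable (all eigenvalues have negative real part), and the process started at $\by(0) = 0$, for arbitrary $A$.

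We split $\by$ into a target $\by_1$, a (possibly empty) conditioning variable $\by_2$ and a source $\by_3$. Subscript $\R$ stands for the ``reduced'' indices $(1,2)$, and $*$ for all indices. Let $\cH_t$ and $\cH^\R_t$ be the $\sigma$-algebras generated up to time $t$ by $\by$ and by $\by_\R$ respectively. The GC and TE from $\by_3$ to $\by_1$ given $\by_2$, at time $t \ge 0$ and horizon $h > 0$, are
\begin{subequations}\label{eq:defs}
\begin{align}
	\cF(t;h) &= \log\big|\cov[\by_1(t+h) \mid \cH^\R_t]\big| - \log\big|\cov[\by_1(t+h) \mid \cH_t]\big|\,, \\
	\cT(t;h) &= \ent[\by_1(t+h) \mid \cH^\R_t] - \ent[\by_1(t+h) \mid \cH_t]\,.
\end{align}
\end{subequations}
Here $|\cdot|$ is the determinant, $\ent$ is conditional differential entropy, and $\cov[\bx \mid \cH]$ is the covariance matrix of the prediction error $\bx - \E[\bx \mid \cH]$. The GC and TE rates are
\begin{equation}
	\cR_{\by_3\to\by_1|\by_2} = \lim_{h\to0}\frac1h \lim_{t\to\infty}\cF(t;h)\,, \qquad
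	\cT_{\by_3\to\by_1|\by_2} = \lim_{h\to0}\frac1h \lim_{t\to\infty}\cT(t;h)\,. \label{eq:rates}
\end{equation}
For the stationary process nothing depends on $t$, and the inner limits may be dropped. Otherwise they select the steady state (see Remark~\ref{it:steady} below).

As usual, the pair $(A_{33},A_{\R3})$ is \emph{detectable} if $A_{33} - KA_{\R3}$ is Hurwitz-stable for some matrix $K$. For symmetric $X$, set
\begin{equation}
	K_X = \big(XA_{\R3}^\T + \Sigma_{3\R}\big)\Sigma_{\R\R}^{-1}\,, \qquad
	\Phi(X) = A_{33}X + XA_{33}^\T + \Sigma_{33} - K_X\big(A_{\R3}X + \Sigma_{\R3}\big)\,. \label{eq:KPhi}
\end{equation}
A symmetric solution of $\Phi(X) = 0$ is \emph{stabilising} if $A_{33} - K_XA_{\R3}$ is Hurwitz-stable.

\begin{theorem}[\citealp{BWSS}]\label{the:main}
Let $\Sigma$ be positive-definite and $(A_{33},A_{\R3})$ detectable. Then the CARE $\Phi(P_{33}) = 0$, that is,
\begin{equation}
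	A_{33}P_{33} + P_{33}A_{33}^\T + \Sigma_{33} = \big(P_{33}A_{\R3}^\T + \Sigma_{3\R}\big)\Sigma_{\R\R}^{-1}\big(P_{33}A_{\R3}^\T + \Sigma_{3\R}\big)^\T, \label{eq:care}
\end{equation}
has exactly one stabilising solution. The limits \eqref{eq:rates} exist, whatever the Gaussian initial condition, and
\begin{equation}
	\cR_{\by_3\to\by_1|\by_2} = 2\,\cT_{\by_3\to\by_1|\by_2} = \trace\big[\Sigma_{11}^{-1}A_{13}P_{33}A_{13}^\T\big]\,. \label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
The proof occupies Appendices~\ref{apx:cov} and~\ref{apx:proof}. It follows the uncertainty about the source that remains given the reduced history,
\begin{equation}
	P(t) = \cov[\by_3(t) \mid \cH^\R_t]\,. \label{eq:P}
\end{equation}
Appendix~\ref{apx:cov} shows that $\dot P = \Phi(P)$. Appendix~\ref{apx:proof} shows that $P(t) \to P_{33}$, and reads off the rates.
\end{proof}

\noindent The proof gives somewhat more:

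\begin{corollary}\label{cor:exact}
Under the hypotheses of Theorem~\ref{the:main}, let $M(h) = [e^{Ah}]_{13}$ and $\cE(h) = \int_0^h e^{Au}\Sigma e^{A^\T u}\,du$. Then for all $t \ge 0$ and $h > 0$,
\begin{equation}
	\cF(t;h) = 2\,\cT(t;h) = \log\big|I + \cE_{11}(h)^{-1}M(h)P(t)M(h)^\T\big|\,. \label{eq:exact}
\end{equation}
If the process is stationary with infinite past, or is started with $P(0) = P_{33}$, then $P(t) \equiv P_{33}$, so that \eqref{eq:main} holds at every time, with no limit in $t$.
\end{corollary}
\begin{proof}
Equation~\eqref{eq:exact} is derived in Appendix~\ref{apx:proof}. In the stationary case $P(t)$ is constant, and so equals its limit. In the other case $P(t)$ starts at an equilibrium of $\dot P = \Phi(P)$.
\end{proof}

\noindent Three remarks are in order.
\begin{enumerate}
\item\label{it:steady} \citet{BWSS} treat the prediction errors as independent of $t$ in the unstable case too, and calculate with the steady-state filter. By Corollary~\ref{cor:exact} this is exact if, for instance, $\by_\R(0) = 0$ and $\by_3(0) \sim \cN(0,P_{33})$. For $\by(0) = 0$ it holds in general only as $t \to \infty$ (Section~\ref{sec:example}), which is why we display that limit in \eqref{eq:rates}. Appendix~\ref{apx:kernel} checks that our steady-state prediction errors equal theirs at every horizon, so the rates in Theorem~\ref{the:main} are the ones they calculate.
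\item The limits in \eqref{eq:rates} may be taken in either order: at fixed $t$, \eqref{eq:exact} gives the rate $\trace[\Sigma_{11}^{-1}A_{13}P(t)A_{13}^\T]$.
\item Detectability cannot be weakened, since a stabilising solution $X$ supplies the required matrix $K = K_X$.
\end{enumerate}

\subsection{Example: a Brownian source}\label{sec:example}

Take scalar variables with $dy_1 = y_3\,dt + dw_1$ and $dy_3 = dw_3$, no conditioning variable, and $\Sigma = I$. Neither $A$ nor $A_{33}$ is Hurwitz-stable, but $(A_{33},A_{\R3}) = (0,1)$ is detectable. Here $\Phi(X) = 1 - X^2$, so $P_{33} = 1$ and the GC rate is $1$. Starting from $\by(0) = 0$ we have $P(t) = \tanh t$, while $M(h) = h$ and $\cE_{11}(h) = h + h^3/3$. Hence
\begin{equation}
	\cF(t;h) = \log\left(1 + \frac{h\tanh t}{1 + h^2/3}\right).
\end{equation}
The rate at time $t$ is $\tanh t$. It starts at zero, when the source is known exactly, and attains the value \eqref{eq:main} only in the limit.

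\section{Discussion}

The proof gives the rate formula a simple reading. To someone who has long watched $\by_\R$, the source is uncertain with covariance $P_{33}$, and the drift of the target is therefore uncertain with covariance $A_{13}P_{33}A_{13}^\T$. Over a horizon $h$ this adds a term of order $h^2$ to a prediction error covariance of about $h\Sigma_{11}$, and \eqref{eq:main} compares the two. Since only $P(t)$ matters, no moving-average or innovations model of the reduced process has to be built. Building one is what required sampling and a continuum limit in the original derivation.

\medskip\noindent\textit{Limitations:} The argument uses linearity, Gaussianity and the Markov property. It does not cover general distributed-lag processes, and does not bear on the question, left open by \citet{BWSS}, of whether averaged local GC rates of a nonlinear system agree with its TE rate.

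\medskip\noindent\textit{Future directions:} Appendix~\ref{apx:cov} obtains the Riccati differential equation without using stability or detectability. The same calculation may therefore be useful for linearisations along a trajectory, where the coefficients vary in time and there need be no steady state.

\appendix
\section*{Appendices}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection\arabic{equation}}

\section{Covariance of the source given the reduced history}\label{apx:cov}

We write $X \preceq Y$ when $Y - X$ is positive-semidefinite. All random vectors below are zero-mean and jointly Gaussian, so conditional expectation is orthogonal projection. Thus an $\cH$-measurable estimate of $\bx$ has error covariance $\succeq \cov[\bx \mid \cH]$, and it equals $\E[\bx \mid \cH]$ if its error is uncorrelated with the variables generating $\cH$. The error is then independent of $\cH$, so that $\ent[\bx \mid \cH] = \frac12\log\big|2\pi e\cov[\bx \mid \cH]\big|$.

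\paragraph{Every gain gives an estimate.}
Given a deterministic, continuously differentiable matrix $K = K(t)$, put
\begin{equation}
	L = \row{-K}{I}\,, \qquad F = LA_{*3} = A_{33} - KA_{\R3}\,,
\end{equation}
and define $\beps(t)$ by
\begin{equation}
	d\beps = F\beps\,dt + L\,d\bw\,, \qquad \beps(0) = \by_3(0) - \E[\by_3(0) \mid \cH^\R_0]\,. \label{eq:eps}
\end{equation}
Multiply \eqref{eq:vou} by $L$ and subtract \eqref{eq:eps}. The noise cancels, and $\bz = \by_3 - \beps$ satisfies
\begin{equation}
	d\bz = \big(F\bz + LA_{*\R}\,\by_\R\big)\,dt + K\,d\by_\R\,, \qquad \bz(0) = \E[\by_3(0) \mid \cH^\R_0]\,.
\end{equation}
This linear equation is driven by $\by_\R$ alone,\footnote{Indeed $\bz - K\by_\R$ solves an \emph{ordinary} linear differential equation forced by $\by_\R$.} so $\bz(t)$ is an $\cH^\R_t$-measurable estimate of $\by_3(t)$, with error $\beps(t)$. In particular, if $K$ is constant and $F$ is Hurwitz-stable, then as $t \to \infty$
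\begin{equation}
	P(t) \;\preceq\; \E\big[\beps(t)\beps(t)^\T\big] \;\longrightarrow\; V_K = \int_0^\infty e^{Fu}L\Sigma L^\T e^{F^\T u}\,du \;\succeq\; 0\,. \label{eq:upper}
\end{equation}
Any solution $V$ of $FV + VF^\T + L\Sigma L^\T = 0$ then equals $V_K$, as we see by integrating the derivative of $e^{Fu}Ve^{F^\T u}$ over $u \ge 0$.

\paragraph{The identity.}
For symmetric $X$ and $K = K_X$,
\begin{equation}
	F\row0X + \row0XA^\T + L\Sigma = \row0{\Phi(X)}\,. \label{eq:key}
\end{equation}
Indeed, the two blocks on the left are $XA_{\R3}^\T + \Sigma_{3\R} - K\Sigma_{\R\R}$ and $FX + XA_{33}^\T + \Sigma_{33} - K\Sigma_{\R3}$, which are $0$ and $\Phi(X)$ by \eqref{eq:KPhi}.

\paragraph{The optimal gain.}
Let $X(t)$ be the symmetric solution of $\dot X = \Phi(X)$, $X(0) = P(0)$, on its maximal interval of existence in $t \ge 0$, and take $K(t) = K_{X(t)}$. By It\^o's product rule, \eqref{eq:vou} and \eqref{eq:eps}, the matrix $C(t) = \E[\beps(t)\by(t)^\T]$ satisfies
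\begin{equation}
	\dot C = FC + CA^\T + L\Sigma\,, \qquad C(0) = \row0{P(0)}\,,
\end{equation}
where the initial value holds because $\beps(0)$ is uncorrelated with $\by_\R(0)$ and $\bz(0)$. By \eqref{eq:key}, $\row0{X(t)}$ solves the same linear initial value problem. Therefore
\begin{equation}
	\E\big[\beps(t)\by_\R(t)^\T\big] = 0\,, \qquad \E\big[\beps(t)\by_3(t)^\T\big] = X(t)\,. \label{eq:orth}
\end{equation}
For $0 \le s \le t$, \eqref{eq:eps} expresses $\beps(t)$ as a deterministic matrix times $\beps(s)$, plus noise independent of $\cH_s$. So by \eqref{eq:orth} at time $s$, $\beps(t)$ is uncorrelated with $\by_\R(s)$. It is also uncorrelated with any values of $\by_\R$ before time $0$, since $\beps(0)$ is. Hence $\bz(t) = \E[\by_3(t) \mid \cH^\R_t]$, and
\[
	P(t) = \E\big[\beps(t)\beps(t)^\T\big] = \E\big[\beps(t)\by_3(t)^\T\big] = X(t)\,.
\]
Finally, $0 \preceq P(t) \preceq \E[\by_3(t)\by_3(t)^\T]$, so $X$ cannot blow up in finite time. We conclude that
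\begin{equation}
	\dot P(t) = \Phi\big(P(t)\big) \qquad \text{for all } t \ge 0\,. \label{eq:rde}
\end{equation}

\section{Proof of Theorem~\ref{the:main}}\label{apx:proof}

\paragraph{Existence.}
Let $P^\circ(t)$ denote \eqref{eq:P} for the process started at $\by(0) = 0$. For any initial condition and any $s \ge 0$, the process $u \mapsto \by(s+u) - e^{Au}\by(s)$ is a copy of the one started at zero, independent of $\cH_s$. Conditioning on $\cH_s$ in addition to the reduced history therefore gives
\begin{equation}
	P^\circ(t) = \cov[\by_3(s+t) \mid \cH_s,\cH^\R_{s+t}] \;\preceq\; P(s+t)\,. \label{eq:lower}
\end{equation}
Taking $P = P^\circ$ shows that $P^\circ$ is nondecreasing. By detectability and \eqref{eq:upper} it is bounded, so it has a limit $P_{33} \succeq 0$. By \eqref{eq:rde} its derivative tends to $\Phi(P_{33})$, which must vanish because $P^\circ$ is bounded. Thus $P_{33}$ solves the CARE.

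\paragraph{Stability.}
Let $X$ be any symmetric solution of the CARE, and $K = K_X$. Multiplying \eqref{eq:key} on the right by $L^\T$ gives
\begin{equation}
	FX + XF^\T + L\Sigma L^\T = 0\,. \label{eq:lyap}
\end{equation}
Take $X = P_{33}$, and suppose that $F^\T\bv = \lambda\bv$ with $\bv$ a nonzero complex vector. Since $L$ has full row rank and $\Sigma$ is positive-definite,
\[
	2\operatorname{Re}(\lambda)\,\bar\bv^\T P_{33}\bv = -\bar\bv^\T L\Sigma L^\T\bv < 0\,.
\]
As $P_{33} \succeq 0$, this forces $\operatorname{Re}(\lambda) < 0$. So $P_{33}$ is stabilising.

\paragraph{Convergence and uniqueness.}
By \eqref{eq:lyap}, every stabilising solution $X$ equals $V_{K_X}$. For $X = P_{33}$, the upper bound \eqref{eq:upper} and the lower bound \eqref{eq:lower} with $s = 0$ thus have the same limit, and
\begin{equation}
	P(t) \to P_{33} \qquad \text{for every initial condition.} \label{eq:conv}
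\end{equation}
Now let $X$ be any stabilising solution. Since $X = V_{K_X} \succeq 0$, we may start the process with $\by_\R(0) = 0$ and $\by_3(0) \sim \cN(0,X)$. Then $P(t) \equiv X$ by \eqref{eq:rde}, and $X = P_{33}$ by \eqref{eq:conv}.

\paragraph{The rates.}
From \eqref{eq:vou}, $\by(t+h) = e^{Ah}\by(t) + \bxi$, where $\bxi$ is independent of $\cH_t$ and has the positive-definite covariance $\cE(h) = \int_0^h e^{Au}\Sigma e^{A^\T u}\,du$. The error in predicting $\by_1(t+h)$ from $\cH_t$ is therefore $\bxi_1$. Given $\cH^\R_t$, the only unknown part of $\by(t)$ is $\by_3(t)$, so the error is
\[
	\bxi_1 + M(h)\big(\by_3(t) - \E[\by_3(t) \mid \cH^\R_t]\big)\,, \qquad M(h) = [e^{Ah}]_{13}\,,
\]
a sum of independent terms. The two error covariances are $\cE_{11}(h)$ and $\cE_{11}(h) + M(h)P(t)M(h)^\T$. Substituting in \eqref{eq:defs} and using the Gaussian entropy formula gives \eqref{eq:exact}. Now $\cE_{11}(h) = h\Sigma_{11} + O(h^2)$ and $M(h) = hA_{13} + O(h^2)$, so by \eqref{eq:conv}
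\begin{align*}
	\lim_{t\to\infty}\cF(t;h) = 2\lim_{t\to\infty}\cT(t;h)
	&= \log\big|I + h\,\Sigma_{11}^{-1}A_{13}P_{33}A_{13}^\T + O(h^2)\big| \\
	&= h\trace\big[\Sigma_{11}^{-1}A_{13}P_{33}A_{13}^\T\big] + O(h^2)\,.
\end{align*}
Dividing by $h$ and letting $h \to 0$ yields \eqref{eq:main}. \qed

\section{Agreement with the moving-average formulation}\label{apx:kernel}

This appendix supports Remark~\ref{it:steady} and is not used in the proof. \citet[Appendix~B]{BWSS} use the same full prediction error covariance $\cE(h)$ as we do. Their reduced covariance is
\begin{equation}
	\int_0^h B^\R(u)\Sigma_{\R\R}B^\R(u)^\T\,du\,, \qquad
	B^\R(u) = \row I0\,e^{Au}G\,, \qquad G = \begin{bmatrix} I \\ K_{P_{33}} \end{bmatrix}. \label{eq:theirs}
\end{equation}
Let $\Pi$ be block-diagonal with blocks $\Pi_{\R\R} = 0$ and $\Pi_{33} = P_{33}$. As in the last step of Appendix~\ref{apx:proof},
\begin{equation}
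	\lim_{t\to\infty}\cov[\by_\R(t+h) \mid \cH^\R_t] = \big[\cE(h) + e^{Ah}\Pi e^{A^\T h}\big]_{\R\R}\,. \label{eq:ours}
\end{equation}
This vanishes at $h = 0$ and has derivative $\big[e^{Ah}(\Sigma + A\Pi + \Pi A^\T)e^{A^\T h}\big]_{\R\R}$. Comparing blocks, \eqref{eq:KPhi} and \eqref{eq:care} give $\Sigma + A\Pi + \Pi A^\T = G\Sigma_{\R\R}G^\T$. Hence \eqref{eq:theirs} and \eqref{eq:ours} agree for every $h$.

\end{document}
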